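# Short Proofs for Random Walk Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the central results of Vishwanathan et al. (2010) on random walk graph kernels. The first is that the kernel is positive semi-definite (p.s.d.) for every p.s.d. edge kernel, provided the coefficients of its defining series are non-negative and the series converges. This follows from one recurrence: the kernel for walks of length $t+1$ is a sum of kernels for walks of length $t$ with other starting vectors. The second is that the geometric kernel between unlabeled graphs on $n$ vertices can be computed in $O(n^3)$ arithmetic operations whenever its defining linear system is nonsingular. We obtain this from Gaussian elimination and Euclid's algorithm, without solving a Sylvester equation or computing an eigenvalue. The same argument gives an $m\times m$ geometric kernel matrix in $O(mn^3+m^2n^2)$ operations, even for adjacency matrices that cannot be diagonalized.

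**Keywords:** graph kernels, random walks, positive semi-definiteness, generating functions, Euclidean algorithm

## 1. Introduction

Molecules, protein structures and interaction networks are commonly stored as graphs. To apply a kernel method to such data one needs a similarity measure between graphs, and two questions arise about any candidate: is it positive semi-definite, and how quickly can it be evaluated?

Gärtner et al. (2003) and Kashima et al. (2003) proposed comparing graphs through their walks. Vishwanathan, Schraudolph, Kondor and Borgwardt (2010), henceforth VSKB, placed both proposals in one family and addressed both questions. Their Theorem 3 states that the whole family is p.s.d., and they argue through an extension of matrix algebra to Hilbert-space-valued entries. The shortest general proof we know of instead expands the kernel over pairs of walks and invokes Haussler's (1999) theorem on R-convolutions (VSKB, Section 7.1; Kriege et al., 2019).

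On the computational side, VSKB lower the cost of the geometric kernel on unlabeled graphs from $O(n^6)$ to $O(n^3)$ by calling a Sylvester equation solver. Their Theorem 4 treats entire kernel matrices through spectral decompositions. Faster randomized methods have appeared since (e.g., Iamaletdinov et al., 2026), but these return estimates rather than exact values.

Our purpose is to reach these conclusions with less machinery. Positivity, in full generality, needs only an orthonormal basis and an induction. The cubic bound needs only the observation that the walk weights of a graph obey a linear recurrence.

### 1.1 Paper Outline

Section 2 fixes notation. Section 3 defines the kernel and proves the main theorem, that it is p.s.d. Section 4 proves the complexity bounds and can be read independently of that proof. Section 5 compares the arguments with earlier ones and credits the ideas they draw on. Section 6 discusses limitations. Appendix A examines a step of the original positivity proof.

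## 2. Preliminaries

We collect here the notation and the textbook facts used below.

### 2.1 Linear Algebra Concepts

A real matrix $K$ is p.s.d. if it is symmetric and $c^\top Kc\ge0$ for all $c$. Directly from this definition, $uu^\top$ is p.s.d., and so are non-negative combinations and limits of p.s.d. matrices. A function $k$ of two graphs is a p.s.d. kernel if every finite matrix $[k(G_a,G_b)]_{a,b=1}^m$ is p.s.d.

The Kronecker product has entries $(A\otimes B)_{(i,r),(j,s)}=A_{ij}B_{rs}$, so that

$$(A\otimes B)(x\otimes y)=Ax\otimes By. \tag{1}$$

Running times count the operations $+,-,\times,\div$ and tests for zero. Gaussian elimination on an $n\times(n+1)$ matrix takes $O(n^3)$ of these. For coprime polynomials of degree at most $n$, the extended Euclidean algorithm inverts one modulo the other in $O(n^2)$. Indeed, a step whose quotient has degree $e$ costs $O(n(e+1))$, there are $O(n)$ steps, and the degrees of the quotients sum to at most $n$.

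### 2.2 Graph Concepts

Graphs are finite, and may be directed and weighted. Edges are compared by a p.s.d. kernel, that is, by the inner product of their feature vectors in a real Hilbert space $\mathcal H$ of any dimension. A graph $G$ on $n$ vertices is described by:

- a feature matrix $\Phi\in\mathcal H^{n\times n}$, where $\Phi_{ij}$ is the feature vector of the edge from $j$ to $i$, or zero if there is no such edge;
- starting and stopping vectors $p,q\in\mathbb R^n$.

Edge weights and degree normalization are absorbed into $\Phi$. In applications $p$ and $q$ hold probabilities, but we allow arbitrary real entries. For *unlabeled* graphs, $\mathcal H=\mathbb R$ and $\Phi=A$ is the weighted adjacency matrix, normalized or not.

## 3. Random Walk Graph Kernels

We recall the definition of VSKB and then prove that it yields a valid kernel.

### 3.1 Kernel Definition

The weight matrix of the direct product of $G$ and $G'$ is the real matrix with entries

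$$W_{(i,r),(j,s)}=\langle\Phi_{ij},\Phi'_{rs}\rangle. \tag{2}$$

Given coefficients $\mu(t)$, the random walk kernel is

$$k(G,G')=\sum_{t=0}^\infty\mu(t)\,(q\otimes q')^\top W^t\,(p\otimes p'). \tag{3}$$

### 3.2 Positive Semi-Definiteness

The idea is to prove the claim for all starting vectors at once, including those with negative entries. The first step of a walk can then be absorbed into the starting vector.

**Theorem 1** (VSKB, Theorem 3) *Let $\mu(t)\ge0$ for all $t$. On any class of graphs for all pairs of which (3) converges, $k$ is a p.s.d. kernel.*

**Proof** Fix graphs $G_1,\dots,G_m$ in the class. Their finitely many edge features span a finite-dimensional subspace of $\mathcal H$. Choose an orthonormal basis of this subspace, and let $A_{al}$ be the real matrix formed by the $l$-th coordinates of the entries of the feature matrix of $G_a$. Written in coordinates, (2) says that the weight matrix of $G_a$ and $G_b$ is the finite sum

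$$W_{ab}=\sum_l A_{al}\otimes A_{bl}. \tag{4}$$

For any list $x=(x_1,\dots,x_m)$, where $x_a$ is a real vector indexed by the vertices of $G_a$, define an $m\times m$ matrix by

$$K_t(x)_{ab}=(q_a\otimes q_b)^\top W_{ab}^t\,(x_a\otimes x_b).$$

Then $K_0(x)=uu^\top$ with $u_a=q_a^\top x_a$. By (1) and (4) we have $W_{ab}(x_a\otimes x_b)=\sum_l A_{al}x_a\otimes A_{bl}x_b$, and hence

$$K_{t+1}(x)=\sum_l K_t(A_{1l}x_1,\dots,A_{ml}x_m). \tag{5}$$

By induction on $t$, the matrix $K_t(x)$ is p.s.d. for every $x$. So is the kernel matrix $\sum_t\mu(t)K_t(p_1,\dots,p_m)$. ∎

The basis may depend on $G_1,\dots,G_m$ because positivity is tested on one finite list at a time. Continuous labels and infinite-dimensional edge kernels therefore need no separate treatment.

### 3.3 Special Cases

Taking orthonormal features for distinct labels and all-ones vectors $p,q$ gives the walk-counting kernels of Gärtner et al. (2003). Scaling each edge feature by its transition probability and setting $\mu(t)=1$ gives the marginalized kernel of Kashima et al. (2003) on edge-labeled graphs.

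The choice $\mu(t)=\lambda^t$ leads to the *geometric kernel*

$$k_\lambda(G,G')=(q\otimes q')^\top(I-\lambda W)^{-1}(p\otimes p'). \tag{6}$$

Ordinarily $\lambda$ is chosen so that $\lambda W$ has spectral radius less than one, and then (3) sums to (6). To compute (6) we will need only that the inverse exists.

## 4. Efficient Computation

For unlabeled graphs $W=A\otimes A'$, so (1) gives

$$(q\otimes q')^\top W^t(p\otimes p')=a_tb_t,\qquad\text{where } a_t=q^\top A^tp,\quad b_t=q'^\top A'^{\,t}p'. \tag{7}$$

Each graph thus enters the kernel through one scalar sequence, its *walk weights*. In Sections 4.1 and 4.2 we work with these sequences directly.

### 4.1 Euclidean Method

The first step is the classical fact that walk weights have a rational generating function.

**Lemma 2** *Given $A\in\mathbb R^{n\times n}$ and $p,q\in\mathbb R^n$, one can compute in $O(n^3)$ operations the numbers $a_0,\dots,a_n$ and real polynomials $f,D,N$ of degree at most $n$ such that*

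$$f(A)p=0,\qquad D(z)\sum_{t\ge0}a_tz^t=N(z).$$

*Here $f(z)=\prod_i(z-\alpha_i)$ and $D(z)=\prod_i(1-\alpha_iz)$, where each $\alpha_i$ is an eigenvalue of $A$.*

**Proof** Compute $p,Ap,\dots,A^np$, and from them $a_0,\dots,a_n$. These $n+1$ vectors are dependent, and Gaussian elimination finds the first one that is a combination of its predecessors. This gives a monic $f(z)=\sum_{j=0}^df_jz^j$ of least degree with $f(A)p=0$. If $f(z)=(z-\alpha)h(z)$ over $\mathbb C$, then $h(A)p\ne0$ because $p,\dots,A^{d-1}p$ are independent. So $h(A)p$ is an eigenvector with eigenvalue $\alpha$.

Put $D(z)=z^df(1/z)$. For $i\ge0$, the coefficient of $z^{d+i}$ in $D(z)\sum_ta_tz^t$ is

$$\sum_jf_ja_{i+j}=q^\top A^if(A)p=0.$$

The product is therefore a polynomial $N$ of degree less than $d$, obtained from $D$ and $a_0,\dots,a_{d-1}$ in $O(n^2)$ operations. ∎

We now substitute the adjacency matrix of one graph into the generating function of the other.

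**Theorem 3** *Consider $m$ unlabeled, possibly directed and weighted graphs with at most $n$ vertices each. After $O(n^3)$ operations per graph, the geometric kernel (6) can be computed exactly in $O(n^2)$ operations for each pair for which $I-\lambda W$ is invertible. Under this condition, one kernel value costs $O(n^3)$ operations and the whole kernel matrix $O(mn^3+m^2n^2)$.*

**Proof** Apply Lemma 2 to every graph. For a pair $G,G'$, take $D,N$ from $G$, and let $g$ be the polynomial $f$ of $G'$, so that $g(A')p'=0$.

If $\alpha$ and $\beta$ are eigenvalues of $A$ and $A'$, then $\alpha\beta$ is an eigenvalue of $W$ by (1), so $\lambda\alpha\beta\ne1$. Hence $D(\lambda z)$ vanishes at no eigenvalue of $A'$. It follows that $D(\lambda A')$ is invertible and that $D(\lambda z)$ is coprime to $g(z)$.

For $s$ near zero the following series converge absolutely, and (7) gives

$$k_s(G,G')=\sum_ts^ta_tb_t=q'^\top\Big(\sum_ta_t(sA')^t\Big)p'=q'^\top D(sA')^{-1}N(sA')\,p'. \tag{8}$$

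The two ends of (8) are rational functions of $s$, both defined at $s=\lambda$, so they agree there too.

Invert $D(\lambda z)$ modulo $g$ by Euclid's algorithm and multiply by $N(\lambda z)$. In $O(n^2)$ operations this yields $r(z)=\sum_{j<n}r_jz^j$ with

$$N(\lambda z)\equiv D(\lambda z)\,r(z)\pmod{g(z)}.$$

Since $g(A')p'=0$, we get $N(\lambda A')p'=D(\lambda A')\,r(A')p'$. Substituting into (8) at $s=\lambda$ leaves

$$k_\lambda(G,G')=q'^\top r(A')\,p'=\sum_{j<n}r_jb_j, \tag{9}$$

and these $b_j$ have already been computed. ∎

Eigenvalues and the matrix $D(\lambda A')$ occur only in the analysis. The algorithm computes neither.

As an example, take $\lambda=1/3$, let all starting and stopping vectors be the first standard basis vector, and let

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A'=\begin{pmatrix}0&0&2\\1&0&3\\0&1&0\end{pmatrix}.$$

Then $N=1$, $D(z)=1-z^2$ and $g(z)=(z-2)(z+1)^2$. The repeated root shows that $A'$ is not diagonalizable, although its graph is strongly connected and has no self-loops. The inverse of $1-z^2/9$ modulo $g$ is $r(z)=\frac9{160}(18+z+3z^2)$. Since $(b_0,b_1,b_2)=(1,0,0)$, the kernel equals $81/80$.

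### 4.2 Spectral Decomposition Method

For general $\mu$, Theorem 4 of VSKB presupposes that the adjacency matrices can be diagonalized, at the customary charge of $O(n^3)$ each. Under the same assumptions, (7) reduces their calculation to a scalar identity.

**Theorem 4** (VSKB, Theorem 4) *Consider $m$ unlabeled graphs with at most $n$ vertices, each of whose adjacency matrices can be diagonalized in $O(n^3)$ time. Suppose that $F(z)=\sum_t\mu(t)z^t$ converges, and can be evaluated in time $O(\tau)$ with $\tau\ge1$, at every product of two of their eigenvalues. Then the kernel matrix of (3) can be computed in $O(mn^3+m^2n^2\tau)$ time.*

**Proof** For each graph write $A=P\operatorname{diag}(\alpha_i)P^{-1}$ and compute $c_i=(P^\top q)_i(P^{-1}p)_i$, so that $a_t=\sum_ic_i\alpha_i^t$. By (7), $k(G,G')=\sum_{i,j}c_ic'_jF(\alpha_i\alpha'_j)$, a sum of at most $n^2$ terms. ∎

### 4.3 Labeled Graphs

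For labeled graphs VSKB use iterative solvers whose cost per iteration is that of multiplying a vector by $W$. Their bounds can be read off from (2) and (4). View the vector as an $n\times n$ array $M$. If the features are given in $\mathbb R^d$, with coordinate matrices $A_l$ and $A'_l$, the product is $\sum_{l=1}^dA_lMA_l'^\top$, which costs $O(dn^3)$. For an arbitrary edge kernel evaluated at unit cost, $W$ has at most one nonzero entry per pair of edges. The product then costs $O(n^4)$ in general, and $O(n^2)$ for graphs with $O(n)$ edges.

## 5. Connections to Earlier Proofs

The arguments above have close relatives, which we now describe.

### 5.1 R-convolution Kernels

The convolution proof (VSKB, Section 7.1; Kriege et al., 2019) has three ingredients. It expands $W^t$ as a sum over pairs of walks. It shows that the resulting product of edge kernels is a kernel on walks, which is the Schur product theorem. It then shows that weighted summation over the walks of two graphs preserves positivity. The last two steps are usually delegated to Haussler (1999).

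Recurrence (5) replaces all three. It introduces no kernel on walks and never multiplies two kernels. Nor does it use the Hilbert-space matrix calculus behind the original proof (see Appendix A).

### 5.2 Rational Kernels

The closest antecedent of our proof of Theorem 1 is the expansion over label sequences for a finite alphabet. It underlies the kernels of Gärtner et al. (2003) and the rational kernels of Cortes et al. (2004), and is written out by Iamaletdinov et al. (2026). Unrolling (5) recovers this expansion, with basis vectors as letters. Related one-step equations describe the Gramians of weighted automata (Balle et al., 2017), and (4) is Equation (7) of VSKB when the labels are discrete.

What we add is small but sufficient. On a finite list of graphs, (4) holds for every edge kernel. Once the starting vectors are allowed to vary, the expansion need not be carried out.

### 5.3 Sylvester Equations

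The usual cubic bound rewrites (6) as a matrix equation and cites a solver (Bartels and Stewart, 1972; Gardiner et al., 1992). Most of the work lies inside the solver, which computes Schur decompositions by an iterative eigenvalue algorithm. Theorem 3 has no such step and terminates with the exact value. It exploits the fact that the starting and stopping vectors are Kronecker products, so that only two scalar sequences matter.

Its ingredients are classical. The polynomial $f$ is found by Krylov's method. Jameson (1968) solved Sylvester equations by evaluating the characteristic polynomial of one matrix at the other. That evaluation costs $O(n^4)$ by Horner's rule, and we avoid it by working modulo $g$. Demeure and Mullis (1989) used Euclid's algorithm to compute cross-covariances of rational filters, which are sums of the same kind as $\sum_t\lambda^ta_tb_t$. As a function of $\lambda$, this sum is a Hadamard product of rational series (see Gessel and Kar, 2024). Our contribution is to assemble these tools into a short, complete proof of the graph kernel bounds.

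## 6. Discussion and Outlook

Theorem 1 has the full generality of the original positivity theorem. Theorem 3 has the scope of the Sylvester equation method on unlabeled graphs. For the geometric kernel it also attains the kernel-matrix bound of the spectral method without assuming diagonalizability. For other coefficient sequences we have not removed that assumption.

Theorem 3 counts exact arithmetic operations, and we make no claim about bit complexity or numerical stability. The vectors $p,Ap,A^2p,\dots$ can be nearly dependent, so solvers based on orthogonal transformations may well remain preferable in floating point. It would be useful to have a stable version of (9) that keeps the quadratic cost per pair.

## Appendix A. Powers of the Feature Matrix

Lemma 2 of VSKB asserts that $W^t(p\otimes p')=\operatorname{vec}[\Phi'^{\,t}p'(\Phi^tp)^\top]$. Their Definition 9 multiplies feature matrices by taking inner products of entries, so that $(\Phi^2)_{ik}=\sum_j\langle\Phi_{ij},\Phi_{jk}\rangle$. With this reading the lemma fails at $t=2$. Let $e_1,e_2$ be orthonormal, and take $G=G'$ with

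$$\Phi=\begin{pmatrix}0&e_1\\e_2&0\end{pmatrix},\qquad p=q=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\Phi^2=0$, whereas

$$(q\otimes q)^\top W^2(p\otimes p)=\langle e_1,e_1\rangle\langle e_2,e_2\rangle=1.$$

The power $\Phi^2$ compares successive edges of one walk, while $W^2$ compares simultaneous edges of two walks. The original argument can be repaired by letting the entries of $\Phi^t$ lie in the tensor power $\mathcal H^{\otimes t}$. Our proof avoids the issue because it multiplies only real matrices.
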